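\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ty}[1]{\textup{#1}}

\begin{document}\sloppy

\title{A Short Proof of the Classification of the Standard Electoral Control Types:\\ The General Case, Plurality, Veto, and Approval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In electoral control, a chair tries to change an election's outcome by adding, deleting, or partitioning candidates or voters. The 44 standard control types form 322 pairs with matching inputs. \citet{cchntw} decided for each pair whether the two types are equal, strictly nested, or incomparable. They did so in four settings: all election systems over linear orders taken together, plurality, veto, and approval. Their separations rest on tables of witness elections, some found by computer search.

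We give a short, self-contained proof of this classification in all four settings, with no use of a computer. The main tool is a fact going back to Saari, which we prove in a paragraph: under plurality and under veto, the winners of all subsets of the candidates can be prescribed independently. Candidate-partition types can therefore be separated for both systems at once, without writing down any votes. The remaining separations come from a few small elections, each analyzed by a short argument.
\end{abstract}

\section{Introduction}

When a group decides by voting, the outcome depends on who runs, who votes, and how the rounds are arranged. Computational social choice models tampering with these features as \emph{control}, and election systems are commonly assessed against a standard list of 44 control types. The list contains repetitions. \citet{hhm} found seven pairs of types that \emph{collapse}, that is, have the same ``yes'' instances, under every election system.

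Are there others? \citet{cchntw} gave a complete answer. There are none in general and none for plurality, while there is one more for veto and there are fourteen more for approval. They also determined every containment between types with matching inputs. The containments have short proofs. The bulk of the work is to show that nothing else holds, and they do this by recording witness elections in tables that cover all 322 pairs for each system. Some witnesses came from computer search, and those for plurality run to eighteen votes and to seven candidates. Checking a witness requires showing that every move available to the chair fails.

Why should so many separations hold? For control by partition of candidates there is a single reason. The outcome of such control depends only on the function that lists the winners of each subset of the candidates, and under plurality and veto \emph{every} such function occurs \citep{saari}. So we may design the function and ignore the votes. For the constructive types we include a rival who wins every contest it enters except one. The chair then has only one useful partition, and the effect of each control type can be read from a five-row table.

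Partition of voters does depend on the votes, and there we use explicit elections. Few are needed. One twelve-vote election shows, for all three systems and for both constructive and destructive goals, that no voter-partition type is contained in a candidate-partition type. Most of the others have a candidate who cannot be kept out of the final round, which again disposes of all the chair's moves together.

The classification is that of \citet{cchntw}, and our containment proofs condense known arguments. Our contribution is the short proof that the list of containments is complete.

\section{Preliminaries}

An election is a pair $(C,V)$, where $C$ is a finite set of candidates and $V$ is a finite multiset of votes. An election system assigns to it a possibly empty set of winners in $C$. Under \emph{plurality} and \emph{veto}, votes are linear orders. We write $abc$ for $a>b>c$, and dots stand for the remaining candidates in any order. The plurality winners are those ranked first most often, and the veto winners are those ranked last (vetoed) least often. Under \emph{approval}, a vote is a set of approved candidates, and the winners are those approved most often.

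With the system and the election fixed, $w(S)$ denotes the set of winners when the votes are restricted to $S\subseteq C$. We say that $x$ \emph{wins} $S$ if $x\in w(S)$, and \emph{uniquely wins} $S$ if $w(S)=\{x\}$.

\begin{definition}[see \citealp{hhm}]
An instance specifies an election and a focus candidate $p\in C$. There are eleven \emph{actions}.
\begin{enumerate}
\item In \ty{AC} and \ty{AV} the chair adds at most $k$ candidates or votes, respectively, from a given pool. In \ty{UAC} the chair adds any number of candidates from a given pool.
\item In \ty{DC} the chair deletes at most $k$ candidates other than $p$. In \ty{DV} the chair deletes at most $k$ votes.
\item The six partition actions select a set $F$ of finalists, and the outcome is $w(F)$. Each combines a tie rule with a format. Under tie rule \ty{TP} all winners of a first-round election survive, and under \ty{TE} only a unique winner does. The formats are as follows; parts may be empty.
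\begin{itemize}
\item \ty{PV}: the chair splits $V$ into $(V_1,V_2)$, and $F$ consists of the survivors of $(C,V_1)$ and of $(C,V_2)$.
\item \ty{RPC}: the chair splits $C$ into $(S,C-S)$, and $F$ consists of the survivors of $(S,V)$ and of $(C-S,V)$.
\item \ty{PC}: the chair splits $C$ into $(S,C-S)$, and $F$ consists of the survivors of $(S,V)$ and all of $C-S$.
\end{itemize}
\end{enumerate}
For an action $A$, the \emph{constructive} types $\ty{CC-}A\ty{-NUW}$ and $\ty{CC-}A\ty{-UW}$ are the sets of instances in which the chair can make $p$ a winner and a unique winner, respectively. The \emph{destructive} types $\ty{DC-}A\ty{-NUW}$ and $\ty{DC-}A\ty{-UW}$ are the sets of instances in which the chair can prevent $p$ from being a winner and a unique winner, respectively.
\end{definition}

Two types are \emph{compatible} if their instances have the same fields, and we compare only such types. There are five groups: AC, UAC, and AV with four types each, the eight deletion types, and the 24 partition types. This gives $3\cdot6+28+276=322$ pairs. For a given system, a pair collapses (is equal), is strictly nested, or is incomparable. In the \emph{general case}, a containment holds if it holds for every system over linear orders, and a pair is incomparable if it is incomparable for some one such system.

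Each goal (constructive or destructive) and action $A$ give two types. We call $\ty{CC-}A\ty{-UW}$ and $\ty{DC-}A\ty{-NUW}$ the \emph{small} types, and their partners the \emph{large} types. By definition, each small type is contained in its partner. For a given goal, we say that action $A$ \emph{escapes} action $B$ if some instance lies in the small type of $A$ but not in the large type of $B$. Then, for that goal, neither type of $A$ is contained in either type of $B$.

\section{Results}

Consider the following statements, in which $G\in\{\ty{CC},\ty{DC}\}$ and $X\in\{\ty{UW},\ty{NUW}\}$ are arbitrary.
\begin{description}
\item[(G1)] Each small type is contained in its large partner.
\item[(G2)] $\ty{DC-PC-TP-NUW}=\ty{DC-RPC-TP-NUW}$. The four types $\ty{DC-PC-TE-}X$ and $\ty{DC-RPC-TE-}X$ are equal, and they contain DC-PC-TP-UW and DC-RPC-TP-UW.
\item[(T)] Every destructive partition type is contained in DC-PV-TE-NUW.
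\item[(A1)] Each PC type equals the corresponding RPC type, and $\ty{DC-PC-TP-UW}=\ty{DC-PC-TE-UW}$.
\item[(A2)] $G\ty{-PC-TP-}X\subseteq G\ty{-PV-TP-}X$, \ $\ty{CC-PC-TP-}X\subseteq\ty{CC-PC-TE-}X$, and $\ty{CC-PC-TP-UW}\subseteq\ty{CC-PV-TE-UW}$.
\item[(A3)] $\ty{DC-DC-}X\subseteq\ty{DC-DV-}X$.
\end{description}

\begin{theorem}[\citealp{cchntw}]\label{t:main}
The containments between compatible standard control types are exactly those that follow, by reflexivity and transitivity, from
\begin{enumerate}
\item \textup{(G1)} and \textup{(G2)}, in the general case and for plurality;
\item \textup{(G1)}, \textup{(G2)}, and \textup{(T)}, for veto;
\item all six statements, for approval.
\end{enumerate}
A pair with no general-case containment in either direction is incomparable under plurality.
\end{theorem}

The theorem decides all 322 pairs in each setting; the totals are in Table~\ref{tab:summary}. We first do the work that the systems share, and then finish each in turn.

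\subsection{Common Tools}

A \emph{choice function} on $C$ assigns to each nonempty $S\subseteq C$ a nonempty subset $w(S)$ of $S$.

\begin{lemma}[cf.\ \citealp{saari}]\label{l:realize}
Under plurality, and under veto, every choice function $w$ is the winner function of some election. One can arrange that in each $S$ the winners lead the nonwinners by $|S|$ points.
\end{lemma}
\begin{proof}
Start with $N$ copies of every order of $C$, making $n$ votes in all. Within each $S$, every candidate has $n/|S|$ first places. We adjust the count of $x$ in $S$ to $n/|S|+t_S(x)$, where $t_S(x)=|S|-|w(S)|$ for $x\in w(S)$ and $t_S(x)=-|w(S)|$ otherwise. Note that $\sum_{x\in S}t_S(x)=0$.

Given distinct $x,y\in T\subseteq C$, take a vote that lists $C-T$, then $x$, then $y$, then the rest of $T$, and swap $x$ with $y$. Within $T$ this moves one point from $x$ to $y$. Within any $S\not\subseteq T$ it changes nothing, since there the vote goes to a member of $C-T$. So treat the sets $T$ from largest to smallest, making swaps until the counts in $T$ are correct. No set treated earlier is disturbed. The list of swaps does not depend on $N$, so if $N$ exceeds its length the required votes are always available. For veto, use $-t_S$ in place of $t_S$ and then reverse every vote.
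\end{proof}

When we apply the lemma, unspecified values of $w$ are arbitrary. In the next three proofs, unless approval votes are given separately, a linear order is read under approval as approving just its first candidate.

\begin{lemma}\label{l:two}
Under plurality, veto, and approval, the following hold for compatible types.
\begin{enumerate}
\item Every constructive type is incomparable with every destructive type.
\item No constructive \ty{NUW} type is contained in a constructive \ty{UW} type.
\item No destructive \ty{UW} type is contained in a destructive \ty{NUW} type that does not use \ty{TE}.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $C=\{a,b\}$, with empty pools and $k=0$ where these apply. If $V=\{ab\}$, every move of every action has outcome $\{a\}$. Taking $a$ and then $b$ as the focus gives part~1. If $V=\{ab,ba\}$, every action can produce the outcome $\{a,b\}$; for a partition action, use parts of size one. The only other possible outcome is $\emptyset$, which requires TE. This gives parts~2 and~3.
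\end{proof}

From now on we therefore compare only types with the same goal. We also know that (G1) is strict, except possibly for destructive types that use TE.

\begin{theorem}\label{t:nonpartition}
Under plurality, veto, and approval, the containments among nonpartition types are as stated in Theorem~\ref{t:main}.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:two}, it remains only to compare the actions DC and DV.

\emph{Constructive goal.} DC escapes DV by $V=\{ab,ab\}$, with focus $b$ and $k=1$. For the converse take $C=\{a,b,c,p\}$, focus $p$, $k=2$, and the votes
\[
\begin{array}{ll}
\text{plurality:}& abcp,\ abcp,\ pabc;\\
\text{veto:}& abcp,\ abcp,\ bcpa,\ acpb,\ abpc;\\
\text{approval:}& \{a,b,c\},\ \{a,b,c\},\ \{p\}.
\end{array}
\]
Deleting the first two votes makes $p$ the unique winner. Deleting at most two candidates leaves a rival, and then $p$ loses. Under plurality and approval $p$ loses by two points to one. Under veto $p$ has at least two vetoes and each rival has exactly one.

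\emph{Destructive goal.} DV escapes DC by $V=\{ab,ab,ba\}$, with focus $a$ and $k=2$. For the converse under plurality and veto, use Lemma~\ref{l:realize} with $C=\{a,b,p\}$, $w(C)=\{p\}$, and $w(\{a,p\})=\{a\}$, and let $k=1$. Deleting $b$ defeats $p$, but deleting one vote cannot erase a lead of three.

Under approval, a (unique) winner remains one when other candidates are deleted. So DC meets a destructive goal only if doing nothing does, which proves (A3). The one remaining possibility, $\ty{DC-DC-UW}\subseteq\ty{DC-DV-NUW}$, fails by Lemma~\ref{l:two}.
\end{proof}

Only the partition types remain. We call PV-TE and PV-TP the \emph{voter actions}, and the other four partition actions the \emph{candidate actions}.

\begin{lemma}\label{l:ladder}
Under plurality, veto, and approval, each voter action escapes each candidate action for both goals, and \ty{PV-TE} escapes \ty{PV-TP} constructively.
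\end{lemma}
\begin{proof}
Take two copies of each order of $\{a,b,c\}$, and replace one $cba$ by $abc$. Then $(a,b,c)$ have $(5,4,3)$ first places and $(3,4,5)$ last places, and each pair is ranked alphabetically by seven of the twelve votes. In all three systems, every nonempty set is uniquely won by its alphabetically first member. So every candidate partition has outcome $\{a\}$. The votes, however, can be split as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
First places (plurality, approval)&Last places (veto)&Winners of the parts\\
\midrule
$(3,4,0)+(2,0,3)$&$(1,0,5)+(2,4,0)$&$\{b\}$ and $\{c\}$\\
$(1,0,3)+(4,4,0)$&$(1,2,0)+(2,2,5)$&$\{c\}$ and $\{a,b\}$\\
\bottomrule
\end{tabular}
\end{center}
The first split has outcome $\{b\}$ under both tie rules. This proves the first claim, with focus $b$ for the constructive goal and focus $a$ for the destructive one. The second split has outcome $\{c\}$ under TE. Under TP, $c$ could win only as the sole finalist. It would then uniquely win both parts, and hence the whole election, which it does not.
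\end{proof}

\subsection{The General Case and Plurality}

Let $L$ be the set of instances $(C,V,p)$ in which $p$ fails to win some set containing $p$. Let $M$ be the set of those in which $p$ fails to uniquely win some such set.

\begin{theorem}[\citealp{hhm,cchntw}]\label{t:general}
Statement \textup{(G2)} holds for every election system, whatever its kind of vote. Its two equal \ty{TP} types are $L$, and its four equal \ty{TE} types are $M$.
\end{theorem}
\begin{proof}
Outside $M$, the focus uniquely wins every contest it enters under a candidate action. So all eight destructive types of those actions lie in $M$. Outside $L$, the focus wins every such contest, so the two TP-NUW types lie in $L$. Conversely, if $S$ witnesses membership in $M$ (respectively $L$), then the partition $(S,C-S)$ eliminates $p$ in the first round under TE (respectively TP).
\end{proof}

The next two results serve veto as well as plurality.

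\begin{theorem}\label{t:candidate}
Under plurality and veto, every containment among the types of the candidate actions follows from \textup{(G1)} and \textup{(G2)}.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:realize}, we may specify elections by their choice functions.

\emph{Constructive goal.} By Lemma~\ref{l:two}, it suffices to show that each candidate action escapes the other three. Let $C=T\cup T'$, where $T=\{a,b,c\}$ and $T'=\{p,d,e\}$. Let $a$ uniquely win every set containing it other than $T$. Unless $T$ is a first-round contest, $a$ reaches the final, and then $p$ cannot win. So the only partition that matters is $(T,T')$; under RPC its mirror image has the same effect.

Choose $w(T)$, $w(T')$, and a set $F$ from a row of the table below, in which sets are written without braces. Put $w(F)=\{p\}$. In every remaining set of size at least two, let some candidate other than $p$ win uniquely. The table lists the finalists under each action. The focus $p$ uniquely wins the underlined finals and wins none of the others.
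\[
\begin{array}{ccc|cccc}
w(T)&w(T')&F&\ty{PC-TE}&\ty{PC-TP}&\ty{RPC-TE}&\ty{RPC-TP}\\ \hline
b&p&bpde&\underline{bpde}&\underline{bpde}&bp&bp\\
b&p&bp&bpde&bpde&\underline{bp}&\underline{bp}\\
bc&p&pde&\underline{pde}&bcpde&\underline{p}&bcp\\
bc&d&bcpde&pde&\underline{bcpde}&d&bcd\\
b&pd&bpd&bpde&bpde&b&\underline{bpd}
\end{array}
\]
Rows 1 and 3 give the escapes of PC-TE, rows 2 and 3 those of RPC-TE, row 4 those of PC-TP, and row 5 those of RPC-TP.

\emph{Destructive goal.} Each type equals $L$, $M$, or one of DC-PC-TP-UW and DC-RPC-TP-UW, which lie between $L$ and $M$. So it suffices to show that these last two are incomparable. In both examples below $p$ wins every set containing it, and so is always a finalist.

First let $C=\{p,a,b\}$ and $w(C)=\{p,a\}$. Give each pair a unique winner, namely $p$ if it is present. Under PC the partition $(\emptyset,C)$ gives a tie. Under RPC there are at most two finalists, so $p$ wins uniquely.

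Next let $C=\{p,a,b,c\}$, $F_1=\{p,b\}$, and $F_2=\{p,a,c\}$. Put $w(F_i)=F_i$, and let $p$ uniquely win every other set containing it. For $p\notin S$ put $w(S)=S$, except that $w(\{b,c\})=\{b\}$. Under RPC the partition $(\{p,a\},\{b,c\})$ gives the tied final $F_1$. Under PC, consider the first part $S$. If $p\notin S$, the final is $C$ or $\{p,a,b\}$. If $S\in\{F_1,F_2\}$, it is $C$. Otherwise it is $\{p\}\cup(C-S)$, which could equal one $F_i$ only if $S$ were the other. So the final is never $F_1$ or $F_2$, and $p$ wins uniquely.
\end{proof}

\begin{lemma}\label{l:upset}
Under plurality and veto, each candidate action escapes \ty{PV-TP} for both goals, and escapes \ty{PV-TE} constructively.
\end{lemma}
\begin{proof}
Use the votes
\[
\begin{array}{ll}
\text{plurality, } C=\{a,b,c,d,p\}\text{:}& a{\cdots},\quad a{\cdots},\quad bpa{\cdots},\quad cpa{\cdots},\quad dpa{\cdots};\\
\text{veto, } C=\{a,b,c,p\}\text{:}& abcp,\quad pacb,\quad pabc.
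\end{array}
\]
In both, $a$ uniquely wins $C-\{p\}$ and $p$ uniquely wins $\{a,p\}$. So the partition $(C-\{p\},\{p\})$ has outcome $\{p\}$ under all four candidate actions. It suffices to show that PV-TP always has outcome $\{a\}$, and that $p$ never survives under PV-TE.

Under plurality, $p$ has no first places, so it never uniquely wins a part. Candidate $a$ wins any part holding one of its two votes, since nobody else has more than one. Under TP, if a part is empty then the final is $C$, and otherwise $p$ is not a finalist. Either way $a$ has at least two points in the final, and each rival has at most one.

Under veto, $a$ is never vetoed, so the winners of a part are the candidates not vetoed in it. In particular, $p$ never wins a part uniquely. Each of $b,c,p$ is vetoed just once, and so wins at least one part. Under TP the final is therefore $C$, which $a$ uniquely wins.
\end{proof}

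\begin{theorem}\label{t:plurality}
Theorem~\ref{t:main} holds for plurality and in the general case.
\end{theorem}
\begin{proof}
For plurality, the preceding results leave four things to prove:
\begin{enumerate}
\item[(i)] PV-TE escapes PV-TP destructively;
\item[(ii)] PV-TP escapes PV-TE for both goals;
\item[(iii)] each candidate action escapes PV-TE destructively;
\item[(iv)] $\ty{DC-PV-TE-UW}\not\subseteq\ty{DC-PV-TE-NUW}$.
\end{enumerate}
For (i), take the plurality election of Lemma~\ref{l:upset}, where PV-TP always has outcome $\{a\}$. Split its votes into those headed by $a,b$ and those headed by $a,c,d$, with one $a$-vote in each part. Both parts are tied, so TE eliminates $a$.

For the rest, take $C=\{a,b,c,d,p,y,z\}$ and the nine votes
\[
a{\cdots}\ \text{(three times)},\quad pa{\cdots},\quad bpa{\cdots},\quad cpa{\cdots},\quad dpa{\cdots},\quad ya{\cdots},\quad za{\cdots}.
\]
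In any voter partition some part holds at least two $a$-votes, and $a$ uniquely wins that part. Head to head, $a$ beats $p$ by five to four and everyone else by eight to one. So PV-TE always has outcome $\{a\}$. On the other hand, $p$ uniquely wins $F=\{a,p,y,z\}$, with four points to $a$'s three. Putting the votes headed by $p,y,z$ in one part and the rest in the other makes $F$ the final under TP. This proves (ii), with focus $p$ or $a$ according to the goal. Since $a$ loses $F$, we also have $(C,V,a)\in L$, which proves (iii).

For (iv), discard the last vote. Under PV-TE, $a$ still always reaches the final, where it now ties $p$ and beats anyone else. So $a$ always wins. Isolating the vote headed by $p$ produces the tie.

Finally, (G1) and (G2) hold for every system, and plurality refutes every containment that does not follow from them. This settles the general case.
\end{proof}

\subsection{Veto}

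\begin{theorem}[\citealp{cchntw}]\label{t:top}
Statement \textup{(T)} holds for veto and for approval.
\end{theorem}
\begin{proof}
Consider veto with $|C|\ge3$, and choose distinct $d,e\in C-\{p\}$. Let $V_1$ hold the votes that veto $e$, and let $V_2$ hold the rest. Then $d$ has no vetoes in $V_1$ and $e$ has none in $V_2$. So $p$ uniquely wins neither part, and TE eliminates it.

In the remaining cases, namely approval, and veto with $|C|\le2$, a unique winner of $C$ uniquely wins every set containing it. Take an instance of any destructive partition type. If $p$ does not uniquely win $C$, then $|C|\ge2$, and $(V,\emptyset)$ eliminates $p$ under TE. If $p$ does uniquely win $C$, the chair can succeed only by a voter partition that keeps $p$ out of the final. Then $p$ uniquely wins neither part, so the same partition eliminates it under TE.
\end{proof}

\begin{theorem}\label{t:veto}
Theorem~\ref{t:main} holds for veto.
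\end{theorem}
\begin{proof}
For the constructive goal, it remains only to show that PV-TP escapes PV-TE. Take $V=\{pab,pab\}$. Separating the two votes gives the final $\{p,a\}$ under TP, and $p$ uniquely wins it. Since $a$ is never vetoed, $p$ never survives under TE.

For the destructive goal, Theorem~\ref{t:candidate} and Lemmas~\ref{l:two}, \ref{l:ladder}, and~\ref{l:upset} settle all pairs among the ten partition types whose action is not PV-TE. They show in particular that none of the ten contains all the others. By (T) and (G1), the two PV-TE types are equal and contain all ten, so they contain each of them strictly.
\end{proof}

\subsection{Approval Voting}

Under approval, the score $s(x)$ of a candidate does not depend on who else runs. This lets us solve every candidate-partition problem outright.

\begin{theorem}\label{t:approval-containments}
Statements \textup{(A1)} and \textup{(A2)} hold for approval.
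\end{theorem}
\begin{proof}
Let $I(G,X)$ be the set of instances in which goal $G$, in winner model $X$, is met without any control. Under PC-TP and RPC-TP all top scorers reach the final, so the outcome is always $w(C)$. Hence
\[
G\ty{-PC-TP-}X=G\ty{-RPC-TP-}X=I(G,X).
\]
A unique winner of $C$ uniquely wins every set containing it, so $M=I(\ty{DC},\ty{UW})$ as well. The voter partition $(V,\emptyset)$ sends everyone to the final under TP, so $I(G,X)\subseteq G\ty{-PV-TP-}X$. Under TE it preserves a unique winner, so $I(\ty{CC},\ty{UW})\subseteq\ty{CC-PV-TE-UW}$.

It remains to treat the constructive types of PC-TE and RPC-TE. The partition $(C-\{p\},\{p\})$ has the same effect under both, and we claim that it is best possible for $p$. If $C-\{p\}$ has no unique winner, $p$ is the sole finalist. Otherwise $p$ meets that unique winner $d$ in the final, and wins uniquely if $s(p)>s(d)$. If $s(p)<s(d)$, then $d$ uniquely wins under every partition. If $s(p)=s(d)$, then $p$ ties. No partition does better, because $d$ can be eliminated only by a tie with $p$, which eliminates $p$ too. This proves the claim, and shows that $\ty{CC-PC-TE-}X=\ty{CC-RPC-TE-}X\supseteq I(\ty{CC},X)$.
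\end{proof}

\begin{theorem}\label{t:approval}
Theorem~\ref{t:main} holds for approval.
\end{theorem}
\begin{proof}
All six statements have been proved. We must exclude further containments among partition types, and by (A1) we may ignore RPC.

\emph{Destructive goal.} The types reduce to five sets, with
\[
L\subseteq M\subseteq\ty{DC-PV-TP-UW}\subseteq\ty{DC-PV-TE-NUW}
\]
and $L\subseteq\ty{DC-PV-TP-NUW}\subseteq\ty{DC-PV-TP-UW}$. The sets $M$ and DC-PV-TP-NUW are incomparable by Lemmas~\ref{l:two} and~\ref{l:ladder}. So we need only show that PV-TE escapes PV-TP. Take the votes $\{p,a\}$ and $\{p,b\}$. Separating them eliminates $p$ under TE. Under TP, $p$ wins every part and uniquely wins the final.

\emph{Constructive goal.} The listed statements put CC-PC-TP-UW inside every other type, and put CC-PC-TP-NUW inside CC-PC-TE-NUW and CC-PV-TP-NUW. In view of Lemmas~\ref{l:two} and~\ref{l:ladder}, three things remain:
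\begin{enumerate}
\item[(i)] $\ty{CC-PC-TP-NUW}\not\subseteq\ty{CC-PV-TE-NUW}$;
\item[(ii)] PC-TE escapes PC-TP, PV-TE, and PV-TP;
\item[(iii)] PV-TP escapes PV-TE.
\end{enumerate}
Take $C=\{a,b,c\}$ with the single vote $\{a,b\}$. The outcome is always $\{a,b\}$ under PC-TP and PV-TP, and always $\emptyset$ under PV-TE. Under PC-TE the partition $(\{a,b\},\{c\})$ has outcome $\{c\}$. Focus $a$ gives (i), and focus $c$ gives (ii).

For (iii), take $C=\{a,b,b',c,e,p\}$ and the ten votes
\[
\begin{array}{l}
v_1=\{p,b,b'\},\qquad \{p,b,b',a,e\}\ \text{(three times)},\\[2pt]
v_2=\{p,b,c,e\},\qquad v_3=\{p,b',c,e\},\qquad v_4=\{a,e\},\qquad \{a,c\}\ \text{(three times)}.
\end{array}
\]
The scores are $s(a)=7$, $s(p)=s(e)=6$, and $s(b)=s(b')=s(c)=5$. The winners of the first line are $p,b,b'$, and the winner of the second is $c$. So this partition has outcome $\{p\}$ under TP.

Now suppose that $p$ uniquely wins the part $V_1$ of some partition. The only votes that favor $p$ over $e$, $b'$, and $b$ are $v_1$, $v_2$, and $v_3$, respectively, so all three are in $V_1$. The vote $v_4$ would cancel $p$'s lead over $e$, so it is in $V_2$. Since $a$ leads $p$ overall but trails in $V_1$, it leads by at least two in $V_2$. Hence $V_2$ also holds a copy of $\{a,c\}$. Thus $a$ is the only candidate approved by every vote of $V_2$. It survives under TE and beats $p$ in the final.
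\end{proof}

Theorems~\ref{t:plurality}, \ref{t:veto}, and~\ref{t:approval} together prove Theorem~\ref{t:main}.

\section{Related Work}

Constructive control is due to \citet{btt}. \citet{hhr} introduced destructive control and the two tie rules, and proved immunity results for approval of the kind used in Theorem~\ref{t:approval-containments}. \citet{hhm} found the seven general collapses, and the description of the collapsing types by the sets $L$ and $M$ is theirs.

The closest work is that of \citet{cchntw}, whose theorem we reprove. Our containment proofs shorten theirs. The veto partition in Theorem~\ref{t:top} is the one they use, following \citet{mr}. Several of our small elections also appear in their tables, up to renaming: the two in Lemma~\ref{l:two}, the approval version of the one in Lemma~\ref{l:ladder}, and the two-vote elections in Theorems~\ref{t:veto} and~\ref{t:approval}. Beyond the classification, they extend some approval results to axiomatically defined classes of systems, and they mark incomparable pairs for which one election witnesses both directions. We do not pursue those supplements.

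\citet{axiomatic} derive many separations from axioms. Their tools cover the pairs with opposite goals and pairs of nonpartition types. Lemma~\ref{l:two} and Theorem~\ref{t:nonpartition} overlap with their Theorems 2--6, and our two constructive deletion examples for plurality are the ones in their Theorem~5. For partition types with the same goal, they study seven further systems individually, with computer-generated witnesses. Those are the pairs on which our proof differs most from earlier ones.

That plurality and veto can rank all subsets of the candidates in unrelated ways is part of the theory of \citet{saari}. Lemma~\ref{l:realize} is the case we need, with an elementary proof in the spirit of the construction of \citet{mcgarvey} for pairwise majorities. We know of no earlier use of it to separate control types.

\section{Comments on Checking and Reproducibility}

No step relies on a program, on an external table, or on a cited result. Counting shared elections once, the whole proof uses sixteen explicit elections, none with more than twelve votes, and eight choice functions. The elections that realize the choice functions may be large, but their votes never have to be examined. A reader who wants small explicit witnesses for those cases will find them in the tables of \citet{cchntw}.

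\section{Conclusions and Open Problems}

Table~\ref{tab:summary} gives the totals implied by Theorem~\ref{t:main}.

\begin{table}[ht]
\centering
\caption{The 322 compatible pairs in each setting.}\label{tab:summary}
\medskip
\begin{tabular}{lccc}
\toprule
Setting&Collapsing&Strictly nested&Incomparable\\
\midrule
General case&7&38&277\\
Plurality&7&38&277\\
Veto&8&57&257\\
Approval&21&88&213\\
\bottomrule
\end{tabular}
\end{table}

In the general case and for plurality, the eight types in (G2) form a diamond whose classes have sizes $2,1,1,4$. This gives 7 collapses and 20 strict pairs, and (G1) gives 18 more strict pairs. For approval, the strict pairs number 13 among the nonpartition types, 32 among the constructive partition types, and 43 among the destructive partition types.

For veto, (T) turns one of the 38 strict pairs into a collapse and adds $2\cdot10$ new ones, for a total of 57. The summary table in the May 2024 arXiv revision of \citet{cchntw} has 58 and 256 where we have 57 and 257. The veto theorems stated there generate the same containments as ours, so the difference appears to be a slip in the tally.

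The constructions in Theorem~\ref{t:candidate} work for any system that realizes every choice function. It would be useful to have an equally general source of separations for voter partitions, where we still argue system by system. Another question is what can replace Lemma~\ref{l:realize} for a system such as Borda, whose winners on different subsets constrain one another.

\end{document}
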